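\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{How much can be gained by re-allocating a measurement budget?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For many normal means with equal variances and a compact parameter set, we compare the best allocation of a measurement budget with the best allocation that is uniform on a subset of the coordinates. Both are chosen before sampling. For the minimax risk of coordinatewise linear estimators we find the largest possible ratio. It is a constant $\kappa\in(1.3,\frac{e}{e-1}]$, defined by a differential equation and numerically about $1.35$. This is the limit of Belitser's improvement of the Pinsker bound. When all estimators are admitted, re-allocation can improve the rate itself. The largest gain in the exponent of the rate is exactly $1/8$ for rotated ellipsoids, $1/6$ for symmetric convex sets and $3-2\sqrt2$ for arbitrary infinite compact sets. For each of these classes we determine the worst rate of uniform allocation as a function of the optimal rate.
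\end{abstract}

\noindent\textit{MSC2020 subject classification:} primary 62C20, 62K05; secondary 62G20.

\section{Introduction}

Let $\Theta$ be an infinite compact subset of $\ell_2$, and let $\theta\in\Theta$ be estimated from independent observations
\begin{align}\label{model}
X_i\sim N(\theta_i,1/n_i),\qquad i\in\mathbb N .
\end{align}
The real number $n_i\ge0$ is the number of measurements spent on $\theta_i$; if $n_i=0$, this coordinate is not observed. The \emph{allocation} $\bar n=(n_i,\,i\in\mathbb N)$ is deterministic, and its \emph{budget} is $B(\bar n)=\sum_in_i$. We call $\bar n$ \emph{uniform} if $\bar n=k\bar1_S$, where $\bar1_S$ is the indicator of a set $S\subset\mathbb N$.

The estimator of Pinsker (1980) for an ellipsoid uses finitely many coordinates, all observed with the same precision, so in effect it uses a uniform allocation. Belitser (2015) showed that the same budget can be spent better. For Sobolev ellipsoids in model \eqref{model}, the improvements of the Pinsker constant that he tabulates go up to a factor of $1.16$. He also found the optimal allocation for the linear risk over hyperrectangles, and proposed to study other parameter sets. In all his examples, re-allocation changes the constant and preserves the rate.

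We determine how large the gain can be. For the linear risk studied by Belitser, the answer is an absolute constant $\kappa$, which is approached by suitable ellipsoids. For the minimax risk over all estimators the gain can be polynomial. For instance, suppose that the optimal allocation gives the rate $n^{-1/2}$. Then, up to factors $n^{o(1)}$, uniform allocation gives at worst $n^{-3/8}$ on a rotated ellipsoid, $n^{-2/5}$ on an orthosymmetric convex set and $n^{-1/3}$ on a symmetric convex set, and each of these rates occurs.

Section \ref{sec_prelim} formulates the problem and lists the answers. Section \ref{sec_linear} deals with the linear risk. The rates are found in Section \ref{sec_compact} for compact sets and ellipsoids, and in Section \ref{sec_convex} for convex sets, where there is an elbow at $n^{-1/2}$. Section \ref{sec_discussion} indicates what is left open.

\section{Preliminaries and statement of the problem}\label{sec_prelim}

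With the convention $0/0=0$, the minimax risk and the minimax linear risk are
\[
r(\bar n,\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2,\quad
R(\bar n,\Theta)=\inf_\lambda\sup_{\theta\in\Theta}\sum_i\Big(\frac{\lambda_i^2}{n_i}+(1-\lambda_i)^2\theta_i^2\Big).
\]
The second one refers to the estimators $(\lambda_iX_i)$. Let $r_o(n,\Theta)$, $R_o(n,\Theta)$ be the infima of these risks over all allocations with $B(\bar n)\le n$, and $r_u(n,\Theta)$, $R_u(n,\Theta)$ the infima over the uniform ones. Then $R_u/R_o$ is the criterion $\rho_2$ of Belitser (2015). Our first problem is to find its supremum.

A set is \emph{symmetric} if $\Theta=-\Theta$. It is \emph{solid} if it contains, along with $\theta$, every $\theta'$ with $|\theta'_i|\le|\theta_i|$ for all $i$; for compact convex sets this is orthosymmetry. An \emph{ellipsoid} is the image of the unit ball under a compact operator $T$. The solid ellipsoids are those of Pinsker, $\mathcal E(a)=\{\theta:\sum_i\theta_i^2/a_i^2\le1\}$ with $a_i\ge0$, $a_i\to0$. For them and for hyperrectangles,
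\begin{align}\label{DLM}
r(\bar n,\Theta)\le R(\bar n,\Theta)\le1.25\,r(\bar n,\Theta);
\end{align}
see Donoho et al.\ (1990) and Reshetov (2010).

Our second problem concerns the rate exponents
\[
\gamma_o(\Theta)=\liminf_{n\to\infty}\frac{-\log r_o(n,\Theta)}{\log n},\qquad
\gamma_u(\Theta)=\liminf_{n\to\infty}\frac{-\log r_u(n,\Theta)}{\log n}.
\]
For a class $\mathcal C$ of infinite compact sets and $\nu>0$, we want to find
\begin{align}\label{psi}
\psi(\nu)=\sup\big\{1/\gamma_u(\Theta):\ \Theta\in\mathcal C,\ \gamma_o(\Theta)\ge1/(1+\nu)\big\}.
\end{align}
Thus, if the risk $\eps$ can be bought with a budget $\eps^{-1-\nu}$, a uniform allocation buys it with $\eps^{-\psi(\nu)-o(1)}$. A Sobolev ellipsoid of smoothness $\alpha$ has $\nu=1/\alpha$. The answers are collected in Table \ref{table}, where
\[
\mu=\frac{\nu}{2-\nu}\quad\text{for }\nu<1,\qquad\mu=\nu\quad\text{for }\nu\ge1 .
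\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|cc|cc|}
\hline
&\multicolumn{2}{c|}{$\psi(\nu)$}&\multicolumn{2}{c|}{$\max(\gamma_o-\gamma_u)$}\\
&solid&all&solid&all\\
\hline
ellipsoids&$1+\nu$&$\frac{2(1+\nu)^2}{2+\nu}$&$0$&$1/8$\\
symmetric convex&$1+\frac\nu2+\mu$&$1+\nu+\mu$&$1/10$&$1/6$\\
compact&$1+\frac{3\nu}2$&$1+2\nu$&$5-2\sqrt6$&$3-2\sqrt2$\\
\hline
\end{tabular}
\caption{The worst case for uniform allocation in six classes of sets.}
\label{table}
\end{table}

We know of no earlier general upper bound on the gain from re-allocation in this model. Berthet and Chandrasekaran (2016) treat the computation of allocations in a broader framework. The analogous comparison for channel capacity, constant power against water-filling, is studied by Yu and Cioffi (2006). Our random selection of coordinates borrows from leverage score sampling (Alaoui and Mahoney, 2015) and from least squares recovery (Cohen and Migliorati, 2017; Krieg and Ullrich, 2021). The last paper bounds the number of exact evaluations needed for a general class. Here we must also control the precision of these evaluations.

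Two standard facts are used repeatedly. For weights $w_i\ge0$ put $\|h\|_w^2=\sum_iw_ih_i^2$. Le Cam's two-point bound gives
\begin{align}\label{twopoint}
r(\bar n,\Theta)\ge\|h\|^2/16\quad\text{if }h\in\Theta-\Theta\text{ and }\|h\|_{\bar n}\le1 .
\end{align}
Since $\Theta-\Theta$ contains arbitrarily short nonzero vectors, $0\le\gamma_u\le\gamma_o\le1$.

Next, let finitely many vectors $v_i$ span a space of dimension at most $D$, and let $\sum_iv_iv_i^*\preceq I$. Let $\xi_i$ be independent Bernoulli variables with means $p_i\ge\min\{1,C_0\log(2D)\|v_i\|^2\}$, where $C_0$ is a large absolute constant. By the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1),
\begin{align}\label{sampling}
\E Z\le1/10,\qquad\text{where }Z=\Big\|\sum\nolimits_i(\xi_i/p_i-1)v_iv_i^*\Big\| .
\end{align}

\section{The largest gain in the linear risk}\label{sec_linear}

Call $g\in C^1[0,v]$ \emph{admissible} if $g(0)=g'(0)=0$, the function $g'$ is convex and nondecreasing, and its left derivative $g''$ satisfies
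\begin{align}\label{admissible}
2g(u)g''(u)\ge u^2-1,\qquad0<u<v .
\end{align}
For $c>0$ define $g_c$ on $[0,\infty)$ by $g_c(u)=cu^2/2$ for $u\le1$ and, as a $C^2$ continuation, by
\begin{align}\label{ode}
g_c''(u)=\max\Big\{c,\ \max_{1\le t\le u}\frac{t^2-1}{2g_c(t)}\Big\},\qquad u\ge1 .
\end{align}
On a bounded interval the right hand side is Lipschitz in the supremum norm among functions that are at least $c/2$. So Picard iteration gives a unique solution, which is continuous in $c$. It is admissible on every $[0,v]$. Put
\[
\kappa=\sup_{c>0,\ v>1}\frac{v^2}{1+g_c'(v)^2}.
\]

\begin{lemma}\label{lem_ode}
If $v>1$ and $g$ is admissible on $[0,v]$, then $v^2\le\kappa(1+g'(v)^2)$. Moreover, $1.3<\kappa\le e/(e-1)$.
\end{lemma}

\begin{proof}
By adding $\eta u^2$ to $g$ and letting $\eta\downarrow0$, we may assume $g(1)>0$. Then $\max_{[1,v]}(g-g_c)$ is positive for small $c$ and negative for large $c$. Choose $c$ for which it vanishes, and let $u_*$ be the largest zero of $\Delta=g-g_c$ in $[1,v]$. We claim that $u_*=v$. This gives $\Delta'(v)\ge0$, and hence the first assertion.

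Suppose that $u_*<v$, so that $\Delta<0$ on $(u_*,v]$. Put $u_c=(1-c^2)^{-1/2}$ if $c<1$, and $u_c=\infty$ otherwise. For $u\le u_c$ we have $g_c(u)=cu^2/2$, whereas $g(u)/u^2=\int_0^1(1-t)g''(tu)\,dt$ is nondecreasing. This excludes $u_*<u_c$. Hence $u_*\ge u_c>1$ is an interior maximum, and $\Delta'(u_*)=0$. For $u\in(u_*,v)$ and $1\le t\le u$,
\[
g''(u)\ge g''(t)\ge\frac{t^2-1}{2g(t)}\ge\frac{t^2-1}{2g_c(t)},
\]
and the last expression equals $c$ at $t=u_c$. So $\Delta''\ge0$ on $(u_*,v)$, and $\Delta\ge0$ there, a contradiction.

Convexity of $g'$ gives $2g\le ug'$ for every admissible $g$. Thus $2g'g''\ge2(u-1/u)$, and $1+g'(v)^2\ge v^2-\log v^2\ge(1-1/e)v^2$. Finally, $g(u)=u^2/6+(u-1)_+^3/2$ is admissible, since for $x=u-1\ge0$
\[
9(2gg''-u^2+1)=(1-4x)^2+x(1-6x+12x^2)+27x^4\ge0 .
\]
At $v=1.4$ it has $g'(v)^2<1/2$, so $\kappa>1.96/1.5>1.3$.
\end{proof}

\begin{theorem}\label{th_linear}
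In model \eqref{model}, $R_u(n,\Theta)\le\kappa R_o(n,\Theta)$ for every compact $\Theta$ and every $n>0$. No smaller constant is valid for all ellipsoids $\mathcal E(a)$.
\end{theorem}

\begin{proof}
Fix $\bar n$ with $B(\bar n)\le n$ and weights $\lambda$ of finite risk; we may assume $0\le\lambda_i\le1$. By the Cauchy--Schwarz inequality, $(\sum_i\lambda_i)^2/n\le\sum_i\lambda_i^2/n_i$. Take any $b>\sup_{\theta\in\Theta}\sum_i(1-\lambda_i)^2\theta_i^2$ and write $U=R_u(n,\Theta)$. It is enough to show that
\begin{align}\label{goal}
U\le\kappa\Big(b+n^{-1}\big(\textstyle\sum_i\lambda_i\big)^2\Big).
\end{align}
This is clear if $U\le b$. Otherwise put $v=\sqrt{U/b}>1$, $x_i=v(1-\lambda_i)$ and
\[
g(u)=\frac1{2\sqrt{nU}}\sum\nolimits_i(u-x_i)_+^2,\qquad0\le u\le v .
\]
For $0<u<v$ the set $S=\{i:x_i<u\}$ is finite, and $g''(u)=|S|/\sqrt{nU}$. Spread the budget $n$ evenly over $S$ and use the weights $(1-x_i/u)_+$. The squared bias is at most $bv^2/u^2=U/u^2$, and the variance is
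\[
\frac{|S|}n\sum\nolimits_i(1-x_i/u)_+^2=\frac{2Ug(u)g''(u)}{u^2}.
\]
The sum of these two quantities is at least $U$, which is \eqref{admissible}. So $g$ is admissible. As $g'(v)=v\sum_i\lambda_i/\sqrt{nU}$, Lemma \ref{lem_ode} gives \eqref{goal}. Sharpness is shown in the next example.
\end{proof}

\begin{example}
Fix $c,L>0$, $v>1$ and $\eta\in(0,1)$, and let $n=L^2$. Define
\[
x_i=\inf\{u>0:Lg_c''(u)>i-1\}\in[0,\infty],\qquad a_i=1/(x_i+\eta).
\]
Then $\#\{i:x_i<u\}=\lceil Lg_c''(u)\rceil$ for $u>0$. Hence $a_i\to0$ and, by integration,
\[
\sum\nolimits_i(u-x_i)_+^2\ge2Lg_c(u),\qquad\sum\nolimits_i(v-x_i)_+\le Lg_c'(v)+v .
\]
The maximal bias of weights $\lambda$ over $\mathcal E(a)$ is $t_0=\sup_i|1-\lambda_i|a_i$. Suppose that $t_0<t\le1$, and put $u=1/t-\eta$. Then $\lambda_i\ge t(u-x_i)$. A uniform allocation with finite risk must therefore measure all $i$ with $x_i<u$, and its variance is at least $2t^2g_c(u)g_c''(u)\ge t^2u^2-t^2\ge(1-\eta)^2-t^2$. Letting $t\downarrow t_0$, we get $R_u(n,\mathcal E(a))\ge(1-\eta)^2$; the case $t_0\ge1$ is trivial.

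On the other hand, the weights $\lambda_i=(1-x_i/v)_+$ with $n_i$ proportional to $\lambda_i$ give
\[
R_o(n,\mathcal E(a))\le v^{-2}\big(1+(g_c'(v)+v/L)^2\big).
\]
Let $L\to\infty$ and $\eta\to0$, and take the supremum over $c$ and $v$.
\end{example}

\begin{remark}
Numerical integration of \eqref{ode} gives $\kappa\approx1.35$, near $c=0.32$ and $v=1.44$. This value comes without a certified error bound and is not used in any proof. By \eqref{DLM} and Lemma \ref{lem_ode}, we also have $r_u\le1.25\kappa\,r_o\le2r_o$ for solid ellipsoids and hyperrectangles.
\end{remark}

\begin{remark}
Table 2 of Belitser (2015) lists the ratio $1.46$ for the hyperrectangle $\{|\theta_i|\le1/i\}$, for which $R_o\sim2(2/3)^{1/3}n^{-1/3}$. This entry needs correction. With $k$ measurements on each of the first $d$ coordinates, the linear risk is $\sum_{i\le d}(k+i^2)^{-1}+\sum_{i>d}i^{-2}$. For $d=\lfloor n^{1/3}\rfloor$ and $k=n^{2/3}$ this is asymptotically $(1+\pi/4)n^{-1/3}$, so the limit ratio is below $1.03$. The tabulated number results if the first sum is extended to all $i$.
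\end{remark}

\section{The largest gain in rate for compact sets and ellipsoids}\label{sec_compact}

All entries of Table \ref{table} are continuous in $\nu$. In proving upper bounds on $\psi$ we may therefore increase $\nu$ slightly, and assume that for each $\eps\in(0,1/2]$ there is an allocation $\bar n(\eps)$ with
\begin{align}\label{A}
B(\bar n(\eps))\le C\eps^{-1-\nu},\qquad r(\bar n(\eps),\Theta)<\eps .
\end{align}
By rescaling, we also assume that $\Theta$ has diameter at most $1$. Positive constants $c,C$ may change from line to line and, unless called absolute, depend on $\Theta$ and $\nu$. We write $x\lesssim y$ for $x\le Cy\log^C(1/\eps)$.

Call a pair $(p,q)$ \emph{attainable} if for every $\eps$ there are $S$ and $k$ with
\[
|S|\lesssim\eps^{-p},\qquad k\lesssim\eps^{-q},\qquad r(k\bar1_S,\Theta)\lesssim\eps .
\]
In that case $1/\gamma_u\le p+q$. Say that weights $w$ \emph{separate at level $\eps$} if $\|h\|_w\ge1$ for all $h\in\Theta-\Theta$ with $\|h\|^2\ge\eps$.

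\begin{lemma}\label{lem_sep}
(i) Under \eqref{A}, there are weights $w$ that separate at level $\eps$, have $B(w)\le C\eps^{-1-\nu}$, and have at most $C\eps^{-\nu}$ nonzero entries.

(ii) If weights $w$ with finite nonempty support $S$ separate at level $\eps$, then $r(k\bar1_S,\Theta)\le2\eps$ for $k=10B(w)\log(2|S|/\eps)$.
\end{lemma}

\begin{proof}
(i) For the integers $j\ge0$ with $\eps_j=2^j\eps\le1$, let $\bar n^j=\bar n(\eps_j/16)$ and $S_j=\{i:n^j_i>1/(4\eps_j)\}$. Then $|S_j|\le C\eps_j^{-\nu}$. If $h\in\Theta-\Theta$ and $\eps_j\le\|h\|^2\le2\eps_j$, then $\|h\|_{\bar n^j}^2>1$ by \eqref{twopoint}, and the coordinates outside $S_j$ contribute at most $1/2$. Take $w_i=2\sum_jn^j_i1\{i\in S_j\}$.

(ii) Let $\hat\theta$ minimize $\|X-\cdot\|_w$ over $\Theta$. With probability at least $1-\eps$ we have $\max_{i\in S}(X_i-\theta_i)^2\le1/(5B(w))$. On this event $\|\hat\theta-\theta\|_w^2\le4/5$, so $\|\hat\theta-\theta\|^2<\eps$. Otherwise the loss is at most $1$.
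\end{proof}

Let $e_j(\Theta)$ be the infimum of the radii $\delta$ such that $2^{j-1}$ balls of radius $\delta$ cover $\Theta$. The next proof adapts the usual local entropy argument (cf.\ Yang and Barron, 1999) to unequal $n_i$.

\begin{lemma}\label{lem_entropy}
Under \eqref{A}, for $0<\delta\le1$ the set $\Theta$ has a $\delta$-net of log-cardinality at most $C\delta^{-\nu}\log(2/\delta)$. Hence $e_j(\Theta)\le C(j^{-1}\log(2j))^{1/\nu}$. If, in addition, $\Theta$ is solid and $(p,q)$ is attainable, then so is $(p,1+\nu/2)$.
\end{lemma}

\begin{proof}
Let $F\subset\Theta$ have all its pairwise distances in $(\delta/2,2\delta]$. Put $\eps=\delta^2/64$, $\bar n=\bar n(\eps)$, $n=C\eps^{-1-\nu}$ and $m=\lceil\sqrt{n\eps}\rceil\le C\delta^{-\nu}$. By Markov's inequality, the data identify each point of $F$ with probability at least $3/4$.

At most $m$ coordinates have $n_i>n/m$. Divide $F$ into at most $(1+16m)^m$ cells, in each of which these coordinates vary by at most $n^{-1/2}$. For two points in the same cell,
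\[
\|\theta-\theta'\|^2_{\bar n}\le1+4\delta^2n/m\le1+256m .
\]
By Fano's inequality each cell has at most $e^{Cm}$ points, so $\log|F|\le Cm\log(2m)$. Taking $F$ to be a maximal $\delta/2$-separated subset of the intersection of $\Theta$ with a ball of radius $\delta$, and summing over dyadic $\delta$, we obtain the bound on nets.

Now let $\Theta$ be solid and $r(k\bar1_S,\Theta)\lesssim\eps$. The vectors $\pm(\theta_i1\{i\notin S\})$ belong to $\Theta$ and give the same law of the data. Hence $\sum_{i\notin S}\theta_i^2\lesssim\eps$ on $\Theta$. Measure each coordinate in $S$ with precision $k'=\eps^{-1-\nu/2}$, and apply least squares over the restriction to $S$ of a $\sqrt\eps$-net $F'$. The standard bound for least squares over a finite set gives a risk on $S$ of at most $C(\eps+\log(2|F'|)/k')\lesssim\eps$.
\end{proof}

\begin{theorem}\label{th_compact}
In model \eqref{model}, for every $\nu>0$,

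(i) $\psi(\nu)=1+2\nu$ for compact sets, and $\psi(\nu)=1+3\nu/2$ for solid compact sets;

(ii) $\psi(\nu)=2(1+\nu)^2/(2+\nu)$ for ellipsoids, and $\psi(\nu)=1+\nu$ for solid ellipsoids.

\noindent In each case the supremum in \eqref{psi} is attained.
\end{theorem}

\begin{proof}
We prove the upper bounds here; Examples \ref{ex_tilted} and \ref{ex_sparse} attain them. By Lemma \ref{lem_sep} the pair $(\nu,1+\nu)$ is attainable. For solid sets, Lemma \ref{lem_entropy} improves this to $(\nu,1+\nu/2)$. For solid ellipsoids, $\gamma_u=\gamma_o$ by Theorem \ref{th_linear} and \eqref{DLM}.

Let $\Theta$ be the image of the unit ball under $T$, with singular values $a_1\ge a_2\ge\cdots$. Comparing volumes in the span of the first $j$ axes gives $a_j\le2e_j(\Theta)$. Let $w$ be six times the weights of Lemma \ref{lem_sep}(i). With $\mathbf e_i$ the coordinate vectors, put
\[
t_i=T^*\mathbf e_i,\qquad M=\sum\nolimits_iw_it_it_i^*,\qquad v_i=\sqrt{w_i}\,(I+M)^{-1/2}t_i .
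\]
The operator $\sum_iv_iv_i^*=M(I+M)^{-1}$ is dominated both by $I$ and by $M$. Compute its trace in the right singular basis of $T$, using the first bound for the first $s$ vectors and the second for the others. For $p=\nu(1+\nu)/(2+\nu)$ and $s=\lceil\eps^{-p}\rceil$ this gives
\[
\sum\nolimits_i\|v_i\|^2\le s+a_s^2B(w)\lesssim s+s^{-2/\nu}\eps^{-1-\nu}\lesssim\eps^{-p}.
\]
Apply \eqref{sampling} with $D\le C\eps^{-\nu}$ and the smallest permitted $p_i$, and put $w_i'=w_i\xi_i/p_i$. By Markov's inequality, some outcome has $Z\le1/2$, $B(w')\le4B(w)$ and $\sum_i\xi_i\lesssim\eps^{-p}$. If $h=Tx$ with $\|x\|\le2$ and $\|h\|^2\ge\eps$, then
\[
\|h\|^2_{w'}\ge\|h\|_w^2-\tfrac12\big(\|x\|^2+\|h\|_w^2\big)\ge3-2=1 .
\]
So $w'$ separates at level $\eps$, and $(p,1+\nu)$ is attainable by Lemma \ref{lem_sep}(ii). Finally, $p+1+\nu=2(1+\nu)^2/(2+\nu)$.
\end{proof}

\begin{example}\label{ex_tilted}
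We construct an ellipsoid $\mathcal T$ that requires both many coordinates and high precision. For $j\ge1$ let
\[
\eps_j=2^{-j},\quad b_j=\eps_j^{-1-\nu},\quad M_j=\lceil b_j^{\nu/(2+\nu)}\rceil,\quad D_j=\lceil b_j^2\rceil .
\]
Divide the coordinates into blocks indexed by $(j,M)$, where $M\in\{1,M_j\}$. A block has $M$ \emph{visible} coordinates, forming a vector $y$ with average $\bar y$, and $D_j$ \emph{hidden} coordinates, all equal to $(\eps_jb_j/D_j)^{1/2}\bar y$. Let $\mathcal T$ consist of all such sequences with
\[
\sum\nolimits_{(j,M)}b_j\|y\|^2/M\le1 .
\]
The hidden part of a block has squared norm $\eps_jb_j\bar y^2\le\eps_jb_j\|y\|^2/M$. Since $\eps_j\to0$ and $M_j/b_j\asymp M_j^{-2/\nu}\to0$, the set $\mathcal T$ is a compact ellipsoid.

We first reach the risk $C\eps_J$. Estimate by zero the hidden parts with $j>J$ and the visible parts with $M/b_j\le\eps_J$. This costs at most $2\eps_J$. There remain $m\le C\eps_J^{-\nu/2}$ visible coordinates, and we give each of them $m/\eps_J$ measurements. In addition, for each block with $j\le J$, we spread $b_J$ measurements evenly over its visible coordinates. This estimates $\bar y$ with variance $1/b_J$, so the hidden parts with $j\le J$ contribute at most $2\sum_{j\le J}\eps_jb_j/b_J\le C\eps_J$. The total budget is at most $CJb_J$. Thus $\gamma_o(\mathcal T)\ge1/(1+\nu)$.

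Now suppose that $r(k\bar1_S,\mathcal T)<\eps_j/64$ and $k|S|\le b_j^2/2$. For $\theta\in\mathcal T$ supported in one block $(j,M)$, the hidden coordinates contribute at most $k|S|/D_j\le1/2$ to $\|\theta\|^2_{k\bar1_S}$. If $k\le b_j/2$, take the block $(j,1)$ with $y=b_j^{-1/2}$. If $|S|\le M_j/2$, take the block $(j,M_j)$ with $y_i=b_j^{-1/2}1\{i\notin S\}$. In both cases $\theta\in\mathcal T$, $\|\theta\|^2\ge\eps_j/4$ and $\|\theta\|_{k\bar1_S}\le1$, contrary to \eqref{twopoint}. Hence, for small $\eps$, a uniform allocation with risk at most $\eps$ has either budget at least $c\eps^{-2-2\nu}$, or
\begin{align}\label{tilted}
k\ge c\eps^{-1-\nu}\quad\text{and}\quad|S|\ge c\eps^{-\nu(1+\nu)/(2+\nu)} .
\end{align}
The exponent $2+2\nu$ exceeds every value of $\psi(\nu)$ in Table \ref{table}, so the first alternative never weakens our lower bounds. In particular, $1/\gamma_u(\mathcal T)\ge2(1+\nu)^2/(2+\nu)$.
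\end{example}

\begin{example}\label{ex_sparse}
Let $\mathcal E=\mathcal E(a)$ with $a_i=i^{-1/\nu}$. Giving $m/\eps$ measurements to each of the first $m=\lceil\eps^{-\nu/2}\rceil$ coordinates shows that $\gamma_o(\mathcal E)\ge1/(1+\nu)$. For any set $\Theta$, an allocation with risk at most $\eps$ must measure every $i$ such that $\pm t\mathbf e_i\in\Theta$ for some $t^2>\eps$. For $\mathcal E$ this forces $|S|\ge c\eps^{-\nu/2}$. Pinsker's rate $r(k\bar1_{\mathbb N},\mathcal E)\asymp k^{-2/(2+\nu)}$ forces $k\ge c\eps^{-1-\nu/2}$. So $\mathcal E$ attains the value $1+\nu$.

Next, let $\mathcal S=\{t\mathbf e_i:i\in\mathbb N,\ t^2\le i^{-1/\nu}\}$. This solid compact set forces $|S|\ge c\eps^{-\nu}$. Soft thresholding of the first $d$ coordinates (Donoho and Johnstone, 1994) has risk at most
\begin{align}\label{DJ}
(2\log d+1)\sum_{i\le d}\Big(\frac1{dn_i}+\min\Big\{\theta_i^2,\frac1{n_i}\Big\}\Big)+\sum_{i>d}\theta_i^2 .
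\end{align}
The choice $d=\lceil\eps^{-\nu}\rceil$, $n_i=1/\eps$ gives $\gamma_o(\mathcal S)\ge1/(1+\nu)$.

Form products by placing one factor on the odd coordinates and the other on the even ones. If both factors have $\gamma_o\ge1/(1+\nu)$, so does the product. A uniform allocation for the product must meet the requirements of both factors on $k$ and $|S|$. Therefore $1/\gamma_u(\mathcal S\times\mathcal E)\ge1+3\nu/2$ and, by \eqref{tilted}, $1/\gamma_u(\mathcal S\times\mathcal T)\ge1+2\nu$.
\end{example}

\section{The largest gain in rate for convex sets}\label{sec_convex}

In this section $\Theta$ is compact, symmetric and convex. For $\nu<1$ we show that the number of measured coordinates can be reduced from $\eps^{-\nu}$ to about $\eps^{-\mu}$, at the same precision $\eps^{-1-\nu}$. We first find an estimator $AX$ with small bias and short columns, and then remove most of the columns.

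For an operator $A$ on $\ell_2$ with columns $A_i=A\mathbf e_i$, put $|A|_1=\sum_i\|A_i\|$. The operator and Hilbert--Schmidt norms satisfy $\|A\|\le\|A\|_{\HS}\le|A|_1$. Let $P_W$ be the orthogonal projection onto $W$. The Gaussian width of $F\subset\ell_2$ is $\omega(F)=\E\sup_{x\in F}\sum_i\zeta_ix_i$, where the $\zeta_i$ are independent standard normal variables.

We use the following theorem of Pisier (1989, Theorem 9.1); see also Li and Linde (1999, Lemma 2.1). There are absolute constants $c,C$ such that, for every compact symmetric convex $\Theta\subset\ell_2$ and $s\in\mathbb N$,
\begin{align}\label{pisier}
\inf_{\dim W\le s}\omega(P_{W^\perp}\Theta)\le C\sum_{j\ge cs}j^{-1/2}(1+\log j)\,e_j(\Theta).
\end{align}
It is stated there for the $\ell$-norm of an operator and the entropy numbers of its adjoint. To get \eqref{pisier}, take the operator $x\mapsto\langle x,\cdot\rangle$ from $\ell_2$ to $C(\Theta)$, whose adjoint maps the unit ball onto $\Theta$.

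The first lemma is a form of the known near-optimality of linear maps on ellipsoids (cf.\ Donoho et al., 1990; Juditsky and Nemirovski, 2018). We include a proof of the version that we need.

\begin{lemma}\label{lem_ell}
Let a finite rank operator $T$ map the unit ball into $\Theta$, and let $r(\bar n,\Theta)<\eps$ with $B(\bar n)<\infty$. Then there is an operator $A$ with $\|(I-A)T\|^2\le10\eps$ and $|A|_1^2\le10\eps B(\bar n)$.
\end{lemma}

\begin{proof}
We may take the domain of $T$ to be $\mathbb R^m$. For $Q\succeq0$ with $\tr Q=1$, put
\[
\Phi(A,Q)=\|(I-A)TQ^{1/2}\|^2_{\HS}+\sum\nolimits_i\|A_i\|^2/n_i,
\]
where $A$ ranges over the operators for which the last sum is finite. Let $Q=\sum_jq_jz_jz_j^*$ be a spectral decomposition, and let $V$ have the columns $\sqrt{q_j}\,Tz_j$. Then $Vt\in\Theta$ for $t\in[-1,1]^m$. The Fisher information on $t$ is $J=V^*NV$, where $N=\operatorname{diag}(n_i)$.

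The prior density $\prod_j\cos^2(\pi t_j/2)$ has information $\pi^2I$. By the inequality of Van Trees (1968), the Bayes error matrix of every estimator of $t$ dominates $(\pi^2I+J)^{-1}$. An estimator of $\theta$ can be projected onto the range of $V$, so
\[
\tr\big(V(I+J)^{-1}V^*\big)\le\pi^2\tr\big(V(\pi^2I+J)^{-1}V^*\big)\le\pi^2\eps .
\]
The left hand side equals $\Phi(A,Q)$ for $A=V(I+J)^{-1}V^*N$. The function $\Phi$ is convex in $A$ and affine in $Q$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953), some $A$ has
\[
\max_Q\Phi(A,Q)=\|(I-A)T\|^2+\sum\nolimits_i\|A_i\|^2/n_i\le10\eps .
\]
The bound on $|A|_1$ follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem_A}
Assume \eqref{A} with $\nu<1$, and let $s=2^L\in[\eps^{-\mu},2\eps^{-\mu})$ with $L\in\mathbb N$. There are a subspace $W$ with $\dim W\le s$ and an operator $A$ with finitely many nonzero columns such that
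\[
\omega(P_{W^\perp}\Theta)^2\lesssim\eps,\quad\sup_{\theta\in\Theta}\|\theta-A\theta\|^2\lesssim\eps,\quad|A|_1\le Cs,\quad\|A\|_{\HS}^2\le C\eps^{-\nu}.
\]
\end{lemma}

\begin{proof}
By \eqref{pisier} and Lemma \ref{lem_entropy}, some $W$ has $\omega(P_{W^\perp}\Theta)^2\lesssim s^{1-2/\nu}\le\eps$. In particular, $\|P_{W^\perp}\theta\|^2\lesssim\eps$ on $\Theta$.

The set $\mathcal A=\{A:|A|_1\le C_1s,\ \|A\|^2_{\HS}\le C_1\eps^{-\nu}\}$ is convex and weakly compact in the space of Hilbert--Schmidt operators. Each function $A\mapsto\|\theta-A\theta\|^2$ is convex and weakly lower semicontinuous. By the minimax theorem, it is enough to find, for every finitely supported law $P$ on $\Theta$, an $A\in\mathcal A$ with $\E_P\|\theta-A\theta\|^2\lesssim\eps$, with constants independent of $P$. Afterwards we can delete all but finitely many columns, removing a total length of at most $\sqrt\eps$.

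Let $T=(\E_P\theta\theta^*)^{1/2}$. Since $\|Ty\|\le\sup_{\theta\in\Theta}\langle y,\theta\rangle$ for all $y$, the operator $T$ maps the unit ball into $\Theta$. For $l=0,\dots,L$, apply Lemma \ref{lem_ell} to $\bar n(2^{-l}\eps)$. This gives operators $A^{(l)}$ with
\[
\|(I-A^{(l)})T\|^2\le10\cdot2^{-l}\eps,\qquad|A^{(l)}|_1^2\le C2^{l\nu}\eps^{-\nu}.
\]
Put $V_0=\{0\}$. For $1\le l\le L$, let $V_l$ be spanned by $V_{l-1}$ and the $2^l$ longest columns of $A^{(l)}$. Put $V_{L+1}=V_L+W$. Let $\Pi_l=P_{V_{l+1}}-P_{V_l}$, which has rank at most $2^{l+1}$, and define
\[
A=\sum_{l=0}^L\Pi_lA^{(l)}.
\]
The ranges of the $\Pi_l$ are mutually orthogonal, so
\[
\E_P\|\theta-A\theta\|^2=\sum_{l=0}^L\|\Pi_l(I-A^{(l)})T\|^2_{\HS}+\E_P\|P_{V_{L+1}^\perp}\theta\|^2\lesssim\eps,
\]
each term of the sum being at most $20\eps$. Also $|A|_1\le C(s^\nu\eps^{-\nu})^{1/2}\le Cs$, because $\eps^{-\nu}\le s^{2-\nu}$. Finally, every column of $A^{(l)}$ that is not annihilated by $\Pi_l$ has length at most $2^{-l}|A^{(l)}|_1$. As $\nu<1$,
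\[
\|A\|_{\HS}^2\le\sum_{l=0}^L2^{-l}|A^{(l)}|_1^2\le C\eps^{-\nu}.
\]
Thus $A\in\mathcal A$ if $C_1$ is large enough.
\end{proof}

\begin{lemma}\label{lem_sparse}
Let $s\ge2$ and $\dim W\le s$. Let $A$ have finitely many nonzero columns and $|A|_1\le s$. Then there is an operator $A'$ with at most $Cs\log s$ nonzero columns such that
\[
\|A'\|_{\HS}\le\|A\|_{\HS}+C\sqrt s,\qquad\sup_{\theta\in\Theta}\|(A-A')\theta\|\le C\omega(P_{W^\perp}\Theta).
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
At most $s$ columns are longer than $1$, and we keep them unchanged. So assume that $w_i=\|A_i\|\le1$ for all $i$. Restrict the arguments of all operators to the finite set $G=\{i:w_i>0\}$, and let $W_G$ be the restriction of $W$.

Take a basis $(f_j)$ of $W_G$ that is orthonormal for $\|\cdot\|_w$, and put $v_i=\sqrt{w_i}\,(f_j(i))_j$. Then $\sum_iv_iv_i^*=I$ and $\sum_i\|v_i\|^2\le s$. Let
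\[
p_i=\min\{1,\ w_i+C_0\log(2s)\|v_i\|^2\},
\]
so that $p_i\ge w_i$ and $\sum_ip_i\le Cs\log s$. In the notation of \eqref{sampling},
\begin{align}\label{embed}
\Big|\sum\nolimits_i\frac{\xi_iw_i}{p_i}x_i^2-\|x\|_w^2\Big|\le Z\|x\|_w^2,\qquad x\in W_G .
\end{align}

We sample twice. A first sample gives a set $S_1$ with $|S_1|\le Cs\log s$ and $\|x\|_w^2\le2\sum_{i\in S_1}x_i^2$ on $W_G$. For $x\in\mathbb R^G$, let $Hx\in W_G$ be the unweighted least squares fit to $x$ on $S_1$. The linear map $H$ uses only the coordinates in $S_1$, is the identity on $W_G$, and has rank at most $s$. Moreover,
\begin{align}\label{hat}
\|Hx\|_w^2\le2\|x\|^2,\qquad\text{and hence}\qquad\sum\nolimits_iw_i\|H^*\mathbf e_i\|^2\le2s .
\end{align}

With $H$ fixed, draw a new sample $(\xi_i)$, put $\Xi=\operatorname{diag}(\xi_i/p_i)$ and define
\[
A'=A\Xi+A(I-\Xi)H .
\]
Its nonzero columns have indices in $S_1\cup\{i:\xi_i=1\}$. By independence, $p_i\ge w_i$ and \eqref{hat},
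\[
\E\|A\Xi\|_{\HS}^2=\sum_i\frac{w_i^2}{p_i}\le s,\qquad\E\|A(I-\Xi)H\|_{\HS}^2\le\sum_i\frac{w_i^2}{p_i}\|H^*\mathbf e_i\|^2\le2s .
\]
The operator $A-A'=A(I-\Xi)(I-H)$ vanishes on $W$. Put $F=P_{W^\perp}\Theta$. Symmetrization with independent random signs $\sigma_i$ gives
\[
\E\sup_{\theta\in\Theta}\|(A-A')\theta\|\le2\E\sup_{x\in F}\Big\|\sum\nolimits_i\sigma_ib_i(x)\Big\|,\qquad b_i(x)=\frac{\xi_i}{p_i}(x-Hx)_iA_i .
\]
The $b_i$ are linear. By $w_i\le p_i$, \eqref{embed} and \eqref{hat},
\[
\sum\nolimits_i\|b_i(x)\|^2\le2\|x\|^2+2(1+Z)\|Hx\|_w^2\le\tau^2\|x\|^2,\qquad\tau^2=6+4Z .
\]
Condition on $(\xi_i)$ and let $Y_x=\|\sum_i\sigma_ib_i(x)\|$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives
\[
\mathrm P(|Y_x-Y_y|>t)\le2\exp\big(-t^2/(2\tau^2\|x-y\|^2)\big).
\]
A process with such increments satisfies $\E\sup_{x,y\in F}|Y_x-Y_y|\le C\tau\omega(F)$, by the majorizing measure theorem and generic chaining (Talagrand, 2014, Chapter 2). Since $0\in F$, $Y_0=0$ and $\E\tau\le3$, we get $\E\sup_{\theta\in\Theta}\|(A-A')\theta\|\le C\omega(F)$.

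By Markov's inequality, there is an outcome for which this supremum, the two squared Hilbert--Schmidt norms and $\sum_i\xi_i$ are all at most five times their means.
\end{proof}

\begin{theorem}\label{th_convex}
In model \eqref{model}, for every $\nu>0$, we have $\psi(\nu)=1+\nu+\mu$ for compact symmetric convex sets, and $\psi(\nu)=1+\nu/2+\mu$ for compact solid convex sets. In both cases the supremum in \eqref{psi} is attained.
\end{theorem}

\begin{proof}
For $\nu\ge1$ the upper bounds are contained in Theorem \ref{th_compact}(i). For $\nu<1$, apply Lemma \ref{lem_sparse}, with $Cs$ in place of $s$, to $A$ and $W$ from Lemma \ref{lem_A}. The nonzero columns of $A'$ are indexed by a set $S$ with $|S|\lesssim\eps^{-\mu}$. Since $\mu\le\nu$, we have $\|A'\|^2_{\HS}\le C\eps^{-\nu}$. Under the allocation $k\bar1_S$ with $k=\eps^{-1-\nu}$,
\[
\E_\theta\|A'X-\theta\|^2=\|\theta-A'\theta\|^2+\|A'\|_{\HS}^2/k\lesssim\eps,\qquad\theta\in\Theta .
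\]
So $(\mu,1+\nu)$ is attainable. For solid sets, $(\mu,1+\nu/2)$ is attainable by Lemma \ref{lem_entropy}. The next example attains both bounds.
\end{proof}

\begin{example}
The $\ell_1$-body $\mathcal L=\{\theta:\sum_ii^{1/(2\mu)}|\theta_i|\le1\}$ is compact, solid and convex. As in Example \ref{ex_sparse}, risk at most $\eps$ forces $|S|\ge c\eps^{-\mu}$. Let $m=\lceil\eps^{-\nu/2}\rceil$ and $d=\lceil\eps^{-\mu}\rceil\ge m$, and take
\[
n_i=m/\eps\quad(i\le m),\qquad n_i=\eps^{-2}i^{-1/\mu}\quad(m<i\le d),\qquad n_i=0\quad(i>d).
\]
For $m<i\le d$ we have $1/n_i\le C\eps$ and $\min\{\theta_i^2,1/n_i\}\le|\theta_i|n_i^{-1/2}=\eps\,i^{1/(2\mu)}|\theta_i|$. Also $\sum_{i>d}\theta_i^2\le\eps$ on $\mathcal L$. So the risk \eqref{DJ} is $\lesssim\eps$.

The sum $\sum_{m<i\le d}i^{-1/\mu}$ is at most $Cm^{2-2/\nu}$ if $\nu<1$, and is $\lesssim d^{1-1/\nu}$ if $\nu\ge1$. In both cases it is $\lesssim\eps^{1-\nu}$, so $B(\bar n)\lesssim\eps^{-1-\nu}$ and $\gamma_o(\mathcal L)\ge1/(1+\nu)$. Taking products as in Example \ref{ex_sparse}, we obtain
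\[
1/\gamma_u(\mathcal L\times\mathcal E)\ge1+\nu/2+\mu,\qquad1/\gamma_u(\mathcal L\times\mathcal T)\ge1+\nu+\mu .
\]
\end{example}

\begin{remark}
Each function $\psi$ is strictly increasing, so the extremal sets have exactly $\gamma_o=1/(1+\nu)$. There is no gain if $\gamma_o=0$, and none if $\gamma_o=1$, because $\psi(0+)=1$. Hence the largest value of $\gamma_o-\gamma_u$ in a class is $\max_{\nu>0}[1/(1+\nu)-1/\psi(\nu)]$. For ellipsoids, compact sets and solid compact sets, this difference equals
\[
\frac\nu{2(1+\nu)^2},\qquad\frac\nu{(1+\nu)(1+2\nu)},\qquad\frac\nu{(1+\nu)(2+3\nu)},
\]
with maxima at $\nu=1$, $\sqrt{1/2}$ and $\sqrt{2/3}$, respectively. For the two convex classes, the last two formulas apply when $\nu\ge1$, and they decrease there. When $\nu\le1$ the differences are
\[
\frac{\nu}{(1+\nu)(2+2\nu-\nu^2)}\le\frac16,\qquad\frac{\nu^2}{(1+\nu)(4+2\nu-\nu^2)}\le\frac1{10},
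\]
with equality at $\nu=1$. This proves the right half of Table \ref{table}.
\end{remark}

\section{Discussion}\label{sec_discussion}

\paragraph{Ill-posed problems.}
All our results assume that a single measurement has the same variance in every coordinate. Belitser (2015) also allows the variances $i^{2\beta}$. We have not determined the analogues of $\kappa$ and $\psi$ for $\beta\ne0$.

\paragraph{Convex sets without symmetry.}
For the class of all compact convex sets, Theorems \ref{th_compact} and \ref{th_convex} give $1+\nu+\mu\le\psi(\nu)\le1+2\nu$. This determines $\psi$ for $\nu\ge1$. The case $\nu<1$ remains open, because Lemma \ref{lem_A} uses symmetry to place an ellipsoid inside $\Theta$.

\paragraph{Logarithmic factors.}
Under \eqref{A}, the proofs give $r_u(n,\Theta)\le Cn^{-1/\psi(\nu)}\log^Cn$ for $n\ge2$ in each of the six classes. For solid ellipsoids the logarithm is absent by Theorem \ref{th_linear}. We do not know its best power in the other classes.

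\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Alaoui, A.\ and Mahoney, M.W.\ (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{Adv.\ Neural Inf.\ Process.\ Syst.} 28.
\item Belitser, E.\ (2015). Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286. Journal version: Optimal measurement allocation under precision budget constraint, \emph{Statist.\ Probab.\ Lett.} (2016). We refer to the arXiv version.
\item Berthet, Q.\ and Chandrasekaran, V.\ (2016). Resource allocation for statistical estimation. \emph{Proc.\ IEEE} 104. arXiv:1412.6613.
\item Cohen, A.\ and Migliorati, G.\ (2017). Optimal weighted least-squares methods. \emph{SMAI J.\ Comput.\ Math.} 3.
\item Donoho, D.L.\ and Johnstone, I.M.\ (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.
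\item Donoho, D.L., Liu, R.C.\ and MacGibbon, B.\ (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann.\ Statist.} 18.
\item Fan, K.\ (1953). Minimax theorems. \emph{Proc.\ Nat.\ Acad.\ Sci.\ USA} 39.
\item Juditsky, A.\ and Nemirovski, A.\ (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann.\ Statist.} 46.
\item Krieg, D.\ and Ullrich, M.\ (2021). Function values are enough for $L_2$-approximation: Part II. \emph{J.\ Complexity} 66.
\item Li, W.V.\ and Linde, W.\ (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann.\ Probab.} 27.
\item Pinelis, I.\ (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann.\ Probab.} 22.
\item Pinsker, M.S.\ (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform.\ Transmission} 16.
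\item Pisier, G.\ (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry.} Cambridge University Press.
\item Reshetov, S.V.\ (2010). Minimax risk for quadratically convex sets. \emph{J.\ Math.\ Sci.} 167.
\item Talagrand, M.\ (2014). \emph{Upper and Lower Bounds for Stochastic Processes.} Springer.
\item Tropp, J.A.\ (2015). An introduction to matrix concentration inequalities. \emph{Found.\ Trends Mach.\ Learn.} 8.
\item Van Trees, H.L.\ (1968). \emph{Detection, Estimation, and Modulation Theory, Part I.} Wiley.
\item Yang, Y.\ and Barron, A.\ (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann.\ Statist.} 27.
\item Yu, W.\ and Cioffi, J.M.\ (2006). Constant-power waterfilling: performance bound and low-complexity implementation. \emph{IEEE Trans.\ Commun.} 54.
\end{list}

\end{document}
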